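\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf A short proof of double robustness and efficiency with outcomes truncated by death in multi-arm clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When trial participants die before their outcome is measured, treatments can still be compared among those who would survive under each of them. For multi-arm trials, Tong, Cheng, Tong, Harhay and Li obtained the efficient influence function of these survivor average causal effects under monotonicity and principal ignorability, and showed that the resulting estimator is doubly robust and locally efficient. In this article, we deduce both results from one elementary lemma on conditional means. The main step evaluates the estimating function with its weights taken from one distribution and its regressions from another. This gives an exact formula for the difference between the two values of the estimand, and the efficient influence function follows by dominated convergence. The argument needs no decomposition of the tangent space, no pathwise derivative of a nuisance function, and no second-order remainder. It also proves triple robustness in observational studies.
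\end{abstract}

\noindent{\it Keywords:} Causal inference; Double robustness; Efficient influence function; Multiple treatments; Principal stratification; Survivor average causal effect.

\section{Introduction}\label{s:intro}

An outcome such as quality of life is truncated by death if the participant dies before it can be measured. Since treatment may change who survives, the survivors in different arms need not be comparable, even in a randomized trial \citep{rubin2006}. Principal stratification addresses this by grouping participants according to their potential survival under every treatment \citep{frangakis2002}. A survivor average causal effect (SACE) compares two treatments within a group that would survive under both.

With two arms, \citet{ding2017} developed weighting estimators under principal ignorability, and \citet{jiang2022} obtained efficient influence functions and triply robust estimators. \citet{tong2025} carried this theory over to any number of ordered arms. Their Theorem 1 gives the efficient influence function, and their Theorem 2 shows that the associated estimator is doubly robust and locally efficient. Their proof of the first theorem splits the tangent space into four orthogonal parts, establishes three lemmas on pathwise derivatives, and combines them by product and quotient rules. The second theorem then requires a separate bias calculation and a comparison with an estimator that knows the nuisance parameters.

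Several general methods can shorten such derivations; see Table \ref{tab:routes}. One can apply a chain rule to known derivatives of conditional means \citep{luedtke2024,balkus2026}. One can compute the remainder of a von Mises expansion and show that it is negligible along submodels, as reviewed by \citet{kennedy2022}. One can also pass from Neyman orthogonality to pathwise differentiability, once the estimand and the nuisance functions are known to be differentiable along enough submodels \citep{chen2026}. Each method needs either a derivative or a rate of change for the nuisance functions along a submodel.

\begin{table}[htbp]
\centering
\caption{Ways to establish the efficient influence function, and what each requires along a submodel $P_t$. Here $\pi$, $p$ and $m$ denote the treatment probabilities, the survival probabilities and the outcome regression.}\label{tab:routes}
\small
\begin{tabular}{lll}
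\toprule
Method & Reference & Required along $P_t$\\
\midrule
Score calculation & \citet{jiang2022,tong2025} & Derivatives of $p,m$\\
Chain rule & \citet{luedtke2024,balkus2026} & Derivatives of $p,m$\\
Orthogonality & \citet{chen2026} & Derivatives of $\pi,p,m$\\
Von Mises expansion & \citet{kennedy2022} & Product rates for $\pi,p,m$\\
Exact identity & This article & Continuity of $\pi,p$\\
\bottomrule
\end{tabular}
\end{table}

In this article, we prove robustness first and obtain the efficient influence function from it. The estimating function is built from weights and regressions, and it is unbiased if either the weights or the regressions are correct. Given two distributions $P$ and $Q$, we take the regressions from $P$ and the weights from $Q$. The resulting function is then a valid estimating function under \emph{both} distributions. Subtracting its two expectations expresses the change in the estimand as an integral against $Q-P$, with no remainder, and it only remains to let $Q$ approach $P$.

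The estimator and the results are those of \citet{tong2025}; our contribution is the proof. Our lemma is a rearrangement of the usual robustness calculation \citep{bang2005,jiang2022}, and the fact that robustness removes the first-order effect of nuisance estimation is well known; see, for example, \citet{chernozhukov2022}. The closest precedent we know for the main step is in \citet[proof of Proposition 1]{rotnitzky2021}. For parameters already assumed to have an influence function, they perturb one nuisance function at a time so that the bias vanishes exactly, and then add the partial derivatives. Pairing the weights of one model with the regressions of another also underlies the performance difference lemma in reinforcement learning \citep{kakade2002}.

Section \ref{s:model} fixes the notation and assumptions. Section \ref{s:est} states the two theorems, Section \ref{s:obs} states their observational counterpart, and Section \ref{s:dis} is a brief discussion. Complete proofs follow in the Supplementary Material.

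\section{Notation, estimands, and assumptions}\label{s:model}

We observe $n$ independent copies of $\bV=(\bX,Z,S,Y)\sim P$, where $\bX$ contains baseline covariates, $Z\in\{1,\ldots,J\}$ is the treatment, $S$ indicates survival, and $Y$ is the final outcome. The potential values under treatment $k$ are $S(k)$ and $Y(k)$, with $S=S(Z)$ and $Y=Y(Z)$. Outcomes truncated by death are coded as zero, a choice that affects nothing below. In a randomized trial, $Z$ is independent of the covariates and potential values jointly, and its distribution is known.

\begin{assumption}[Monotonicity]\label{a:mono}
$S(1)\le S(2)\le\cdots\le S(J)$.
\end{assumption}

Under Assumption \ref{a:mono}, the principal stratum is determined by $G=\sum_k S(k)$, since $S(k)=\one(G\ge J-k+1)$.

\begin{assumption}[Principal Ignorability]\label{a:pi}
For each $k$, the mean $E\{Y(k)\mid G=g,\bX\}$ is the same for all $g\ge J-k+1$.
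\end{assumption}

For $g\ge J-z+1$, let $\mu_g(z)=E\{Y(z)\mid G=g\}$. The SACEs are the contrasts $\mu_g(z)-\mu_g(z')$. We fix one such pair $(z,g)$ and put
\[
\mu=\mu_g(z),\qquad e_g=\Pr(G=g),\qquad a=J-g+1,\qquad b=J-g,
\]
so that $0\le b<a\le z$. The nuisance functions are
\[
\pi_k=\Pr(Z=k\mid\bX),\qquad p_k=\Pr(S=1\mid Z=k,\bX),\qquad m=E(Y\mid Z=z,S=1,\bX).
\]
These symbols always denote functions of $\bX$. We set $p_0=0$, and write $p=(p_a,p_b)$ and $q=p_a-p_b$. So that the estimand and the weights below are defined, we assume throughout that $e_g>0$, that $E\{S(z)|Y(z)|\}<\infty$, and that $p_z$ and all $\pi_k$ are positive almost surely. The true probabilities need not be bounded away from zero, and $Y$ need not be bounded.

\section{Identification and estimation}\label{s:est}

\subsection{Identification formula and estimating function}

Under Assumptions \ref{a:mono} and \ref{a:pi}, the function $q$ is the principal score $\Pr(G=g\mid\bX)$, and
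\begin{equation}\label{eq:id}
e_g=E(q),\qquad \mu=\frac{E(qm)}{E(q)}.
\end{equation}
The ratio defines a functional $\mu(P)$ of the observed-data distribution. The nonparametric model $\mathcal M_{np}$ consists of all distributions for which this functional is defined.

Introduce the two weights
\[
A=\frac{\one(Z=a)}{\pi_a}-\frac{\one(Z=b)}{\pi_b},\qquad
W=\frac{\one(Z=z)\,S\,q}{\pi_z\,p_z},
\]
omitting the second term of $A$ when $b=0$. For $u\in\mathbb R$, define
\begin{equation}\label{eq:xi}
\begin{split}
D(A,p)&=p_a-p_b+A(S-p_Z),\\
\xi(u;A,W,p,m)&=W(Y-m)+(m-u)\,D(A,p).
\end{split}
\end{equation}
We regard the weights $(A,W)$ and the regressions $(p,m)$ as separate arguments. In particular, the survival probabilities inside $W$ may differ from those supplied as $p$.

This is the estimating function of \citet{tong2025}. They write it as
\[
\frac{q}{p_z}\,(\psi_{YS,z}-m\,\psi_{S,z})+(m-u)(\psi_{S,a}-\psi_{S,b}),
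\]
where $\psi_{S,0}=0$ and
\[
\psi_{S,k}=\frac{\one(Z=k)}{\pi_k}(S-p_k)+p_k,\qquad
\psi_{YS,z}=\frac{\one(Z=z)}{\pi_z}(YS-mp_z)+mp_z.
\]
The two forms agree for any values of the nuisance functions, because $\psi_{S,a}-\psi_{S,b}=D(A,p)$ and $\psi_{YS,z}-m\psi_{S,z}=\one(Z=z)S(Y-m)/\pi_z$.

\subsection{Efficient influence function and doubly robust estimator}

We use the usual submodels
\begin{equation}\label{eq:path}
dP_t=(1+th)\,dP,\qquad h\text{ bounded},\quad E(h)=0.
\end{equation}
Their scores $h$ are dense in the space of mean-zero, square-integrable functions of $\bV$. A function $\Psi$ in this space is therefore the efficient influence function if $d\mu(P_t)/dt|_{t=0}=E(\Psi h)$ for every such $h$ \citep[Section 25.3]{vaart2000}. Section \ref{s:extra} shows that more general submodels give the same answer.

\begin{theorem}[Efficient Influence Function]\label{thm:eif}
Suppose that Assumptions \ref{a:mono} and \ref{a:pi} hold, and let
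\[
\Psi=\xi(\mu;A,W,p,m)/e_g .
\]
Then $E(\Psi)=0$, and $d\mu(P_t)/dt|_{t=0}=E(\Psi h)$ along every submodel \eqref{eq:path}. Hence, whenever its variance is finite, $\Psi$ is the efficient influence function of $\mu_g(z)$ in $\mathcal M_{np}$, and the efficiency bound is $E(\Psi^2)$.
\end{theorem}

For estimation, take parametric working models $p_k(\bX;\alpha)$ and $m(\bX;\gamma)$, and let $\hth$ estimate $\theta=(\alpha,\gamma)$ with probability limit $\tth$. Write $D_\theta$ and $\xi_\theta(u)$ for the functions in \eqref{eq:xi} with the working models substituted everywhere, including in the weights. With $\Pn$ denoting the sample mean, the estimator solves $\Pn\xi_{\hth}(u)=0$, that is,
\begin{equation}\label{eq:est}
\widehat\mu=\Pn\xi_{\hth}(0)\big/\Pn D_{\hth}.
\end{equation}
A working model is called correct if, at $\tth$, it equals the truth in each arm in which \eqref{eq:est} uses it.

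\begin{assumption}[Regularity of the Working Models]\label{a:reg}
(a) $\hth-\tth=\Pn\ell+o_p(n^{-1/2})$ for some mean-zero, square-integrable $\ell(\bV)$. (b) $\xi_{\tth}(\mu)$ is square integrable and $D_{\tth}$ is integrable. Near $\tth$, both $\xi_\theta(\mu)$ and $D_\theta$ are continuously differentiable in $\theta$, with gradients dominated by an integrable function.
\end{assumption}

Assumption \ref{a:reg} makes explicit the regularity already used by \citet[Section 3.4]{tong2025}. For asymptotic normality, they impose the conditions of \citet[Theorem 5.41]{vaart2000} on the stacked estimating function: it is square integrable, its derivative has a finite nonsingular mean, and its second derivatives are continuous and dominated. That theorem states that consistent roots are then asymptotically linear, which is (a). Part (b) follows from the same conditions by the mean value theorem, since $D_\theta=-\partial\xi_\theta(u)/\partial u$. Their requirement that the working survival probabilities stay away from 0 and 1 is not needed separately here.

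\begin{theorem}[Double Robustness and Local Efficiency]\label{thm:dr}
In a randomized trial, let Assumptions \ref{a:mono}--\ref{a:reg} hold. If at least one of the survival and outcome models is correct, then $\widehat\mu$ is consistent for $\mu_g(z)$, and $\sqrt n\{\widehat\mu-\mu_g(z)\}$ has a mean-zero normal limit. If both are correct, then
\[
\widehat\mu-\mu_g(z)=\Pn\Psi+o_p(n^{-1/2}),
\]
so $\widehat\mu$ attains the bound $E(\Psi^2)$ and is locally efficient.
\end{theorem}

The proof gives an asymptotically linear expansion in every case, so the conclusions pass to the SACEs by subtraction.

\section{Extension to observational settings}\label{s:obs}

Without randomization, we use the following weaker condition.

\begin{assumption}[Treatment Ignorability]\label{a:ign}
Given $\bX$, the treatment $Z$ is independent of $\{S(k),Y(k):1\le k\le J\}$.
\end{assumption}

Formula \eqref{eq:id} and Theorem \ref{thm:eif} hold unchanged. For estimation, we add a working model $\pi_k(\bX;\beta)$, put $\theta=(\alpha,\beta,\gamma)$, and define $\widehat\mu$ by \eqref{eq:est} as before. The next result is Proposition 1 of \citet{tong2025}.

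\begin{proposition}[Triple Robustness]\label{prop:tr}
Let Assumptions \ref{a:mono}--\ref{a:ign} hold. If at least two of the treatment, survival and outcome models are correct, then $\widehat\mu$ is consistent and asymptotically normal. If all three are correct, then $\widehat\mu-\mu_g(z)=\Pn\Psi+o_p(n^{-1/2})$, so $\widehat\mu$ attains the efficiency bound.
\end{proposition}

\section{Discussion}\label{s:dis}

In this article, one unbiasedness property serves three purposes. Applied at the limit of the working models, it gives consistency. Applied under two distributions at once, it gives the efficient influence function. Applied along the coordinate axes of the working parameters, it gives local efficiency. The second use depends on separating the two roles of the survival probabilities, which appear both in a weight and as regressions.

A limitation is that the argument verifies a given estimating function and does not explain how to find one. It also relies on exact robustness. We therefore make no claim about the sensitivity analyses of \citet{tong2025}, in one of which double robustness is lost.

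\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Summary}

We work under Assumption \ref{a:ign}. A randomized trial is the case in which the treatment model is correct and has no unknown parameter, so Proposition \ref{prop:tr} contains Theorem \ref{thm:dr}. Section \ref{s:proof} is the entire proof. Section \ref{s:extra} is a complement on which the proof does not depend.

\section{Proof of the main results}\label{s:proof}

\subsection{Proof of the identification formula}

Treatment ignorability gives $p_k=E\{S(k)\mid\bX\}$ and $m=E\{Y(z)\mid S(z)=1,\bX\}$. With $S(0)=0$, monotonicity gives $\one(G=g)=S(a)-S(b)$. Hence $\Pr(G=g\mid\bX)=q$, and also $p_b\le p_a\le p_z$. Next, $m$ is a weighted average of the means $E\{Y(z)\mid G=g',\bX\}$ over $g'\ge J-z+1$. These coincide by principal ignorability, so each equals $m$. Thus $E\{\one(G=g)Y(z)\mid\bX\}=qm$, and \eqref{eq:id} follows on taking expectations. \qed

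\subsection{An unbiasedness lemma}

The lemma uses no causal assumption. It holds under any distribution of $\bV$ for which $A,W,p,m$ are defined. Let $\bar m$ and $\bar p=(\bar p_a,\bar p_b)$ be arbitrary functions of $\bX$, with $\bar p_0=0$. Let $\bar A$ be any function of $(Z,\bX)$ that vanishes unless $Z\in\{a,b\}$, and let $\bar W$ be $\one(Z=z)S$ times any function of $\bX$.

\begin{lemma}\label{lem}
Suppose that (i) $\bar A=A$ or $\bar p=p$, and (ii) $\bar W=W$ or $\bar m=m$. Then
\[
E\{D(\bar A,\bar p)\mid\bX\}=q,\qquad
E\{\xi(u;\bar A,\bar W,\bar p,\bar m)\mid\bX\}=q\,(m-u).
\]
\end{lemma}

\begin{proof}
We claim that
\[
E\{\bar A(S-\bar p_Z)\mid\bX\}=(p_a-\bar p_a)-(p_b-\bar p_b),\qquad
E\{\bar W(Y-\bar m)\mid\bX\}=q\,(m-\bar m).
\]
In each equation, if the regression is the true one, both sides are zero. If the weight is the true one, its denominator cancels the conditional probability of the event in its numerator, which leaves the right side. The first equation gives $E\{D(\bar A,\bar p)\mid\bX\}=q$. By the second, the conditional mean of $\xi$ is then $q(m-\bar m)+(\bar m-u)q=q(m-u)$.
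\end{proof}

\subsection{Proof of Theorem \ref{thm:eif}}

Take a submodel \eqref{eq:path} with $|th|\le1/2$, and mark quantities computed under $P_t$ by a subscript $t$. Combine the weights of $P_t$ with the regressions of $P$:
\[
H_t=\xi(\mu;A_t,W_t,p,m),\qquad\text{so that}\qquad H_0=e_g\Psi .
\]
Under $P$ the regressions are correct, so Lemma \ref{lem} and \eqref{eq:id} give $E(H_t)=E\{q(m-\mu)\}=0$. In particular, $E(\Psi)=0$. Under $P_t$ the weights are correct, so the same lemma gives $E_t(H_t)=E_t\{q_t(m_t-\mu)\}$. Subtracting, we obtain the exact identity
\begin{equation}\label{eq:key}
E_t(q_t)\,\{\mu(P_t)-\mu\}=\int H_t\,d(P_t-P).
\end{equation}
The right side equals $tE(H_th)$. Therefore, as $t\to0$,
\[
\frac{\mu(P_t)-\mu}{t}=\frac{E(H_th)}{E_t(q_t)}\longrightarrow\frac{E(H_0h)}{e_g}=E(\Psi h).
\]

It remains to justify the expectations and the limit. By Bayes' rule, $\pi_{k,t}$ and $p_{k,t}$ equal $\pi_k$ and $p_k$ multiplied by ratios of two conditional averages of $1+th$. These ratios lie in $[1/3,3]$ and tend to 1. Hence $H_t\to H_0$ almost surely and $E_t(q_t)\to e_g>0$. Since $p_b\le p_a\le p_z$, we also have $|q_t|\le3p_z$, and so
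\[
|H_t|\le 27\,\frac{\one(Z=z)S}{\pi_z}\,|Y-m|+|m-\mu|\,\{p_z+3|A|(S+p_Z)\}.
\]
Put $M=E(|Y|\mid Z=z,S=1,\bX)\ge|m|$. Given $\bX$, the bound has mean at most $54p_zM+13p_z(M+|\mu|)$. This is integrable because $E(p_zM)=E\{S(z)|Y(z)|\}<\infty$. Thus all the expectations above are finite, $\mu(P_t)$ is defined for small $t$, and dominated convergence applies. \qed

\subsection{Proof of Theorem \ref{thm:dr} and Proposition \ref{prop:tr}}

Abbreviate $\xi_\theta=\xi_\theta(\mu)$. Suppose that, at some $\theta$ near $\tth$, two of the three working models equal the truth. Then the treatment or the survival model is true, which gives (i) in Lemma \ref{lem}. Also, either the outcome model is true or both of the others are, which gives (ii). By the lemma and \eqref{eq:id},
\begin{equation}\label{eq:two}
E(D_\theta)=e_g\quad\text{and}\quad E(\xi_\theta)=0\qquad\text{whenever two models are true at }\theta.
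\end{equation}
By hypothesis, this applies at $\tth$.

For $F_\theta=\xi_\theta$ or $D_\theta$, the mean value theorem gives
\[
\Pn F_{\hth}=\Pn F_{\tth}+\{E(\nabla F_{\tth})+o_p(1)\}^\top(\hth-\tth).
\]
Here the error is $o_p(1)$ by the law of large numbers, because Assumption \ref{a:reg}(b) implies $E\sup_{\|\theta-\tth\|\le\delta}\|\nabla F_\theta-\nabla F_{\tth}\|\to0$ as $\delta\to0$. Put $B=E(\nabla\xi_{\tth})$. By \eqref{eq:two} and Assumption \ref{a:reg}(a), we have $\Pn D_{\hth}=e_g+o_p(1)$ and
\[
\widehat\mu-\mu=\frac{\Pn\xi_{\hth}}{\Pn D_{\hth}}
=\frac{\Pn(\xi_{\tth}+B^\top\ell)}{e_g}+o_p(n^{-1/2}).
\]
The summand has mean zero and finite variance, which proves consistency and asymptotic normality.

Now let all three models be correct, so that $\xi_{\tth}=e_g\Psi$. Changing one coordinate of $\tth$ leaves two models true. By \eqref{eq:two}, $E(\xi_\theta)$ therefore vanishes near $\tth$ along every coordinate line through $\tth$. Its gradient at $\tth$ is $B$ by Assumption \ref{a:reg}(b), so $B=0$. Hence $\widehat\mu-\mu=\Pn\Psi+o_p(n^{-1/2})$, and the influence function of $\widehat\mu$ is the efficient one of Theorem \ref{thm:eif}. \qed

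\section{Additional result on general submodels}\label{s:extra}

Identity \eqref{eq:key} does not depend on the form of the submodel. Let $P_t\in\mathcal M_{np}$ have densities $f_t$ with $(\sqrt{f_t}-\sqrt f)/t\to h\sqrt f/2$ in $L_2$, where $f$ is the density of $P$ and the score $h$ may be unbounded. Choose everywhere-defined versions of the nuisance functions, with positive denominators in the weights, and suppose that $\int H_t^2\,d(P_t+P)=O(1)$. Some moment condition along the submodel is needed even to differentiate the mean of an unbounded variable. We show that $d\mu(P_t)/dt|_{t=0}=E(\Psi h)$ still holds.

For an event $C$, put $c=P(C\mid\bX)$ and $c_t=P_t(C\mid\bX)$. Then
\[
E|c-c_t|=\int\operatorname{sign}(c-c_t)\,(\one_C-c_t)\,d(P-P_t)\le\int|f-f_t|\longrightarrow0.
\]
Taking $C=\{Z=k\}$ and $C=\{Z=k,S=1\}$ shows that $H_t\to H_0$ in $P$-probability and $E_t(q_t)\to e_g$. Factoring $f_t-f=(\sqrt{f_t}+\sqrt f)(\sqrt{f_t}-\sqrt f)$ and applying the Cauchy--Schwarz inequality gives
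\[
\frac1t\int H_t\,d(P_t-P)=\frac12E\bigl\{H_t\bigl(\sqrt{f_t/f}+1\bigr)h\bigr\}+o(1).
\]
The factor $H_t(\sqrt{f_t/f}+1)$ is bounded in $L_2(P)$ and tends to $2H_0$ in probability. Its product with $h$ is therefore uniformly integrable, and the right side tends to $E(H_0h)$. The claim follows from \eqref{eq:key}. \qed

\end{document}
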